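\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{question}{Question}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\OPT}{OPT}
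\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\conv}{conv}

\title{The Value and Complexity of Human Expertise\\ Under Budgeted Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In optimization with human expertise, introduced by Sturt (2026), a decision maker shrinks an uncertainty set using a belief about the optimal value of the problem with the true parameters. The strongest possible belief is known to be worth a minimax gap. For combinatorial optimization with budget uncertainty sets, we ask what all weaker beliefs are worth and how much of that worth can be obtained in polynomial time. When the budget is measured in units of cost, we show that the best guarantee has a simple closed form at every belief if and only if an associated packing problem has integral optimal solutions. This is the case for shortest paths and minimum cuts. For the budget set of Bertsimas and Sim with integer deviations, let $q$ be the least common multiple of the deviations divided by the smallest deviation. We give polynomial-time algorithms with approximation ratio $q$ for shortest paths and $\max\{2,q\}$ for all totally unimodular problems. We prove that, unless $\mathrm{P}=\mathrm{NP}$, neither ratio can be improved for any fixed set of deviations. Thus the shortest path problem can be solved exactly if every deviation is $100$, but is NP-hard to approximate within any factor below $101$ if every deviation is $100$ or $101$.
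\end{abstract}

\setlength{\parskip}{0.5em}

\section{Introduction}\label{sec:intro}

Consider a carrier that must commit to a route for an urgent shipment on a day when repairs are under way across its network. The carrier's records give the usual travel time of each segment and a limit on the total delay that the repairs can cause, but they do not say where the delay will fall. A robust model therefore assumes that it falls on whichever route is chosen. An experienced planner knows one more thing: on days like this, no route takes less than twenty hours. \emph{How much does that remark improve the arrival time that the carrier can guarantee, and can the carrier find a route that achieves the improvement?}

\citet{sturt} recently introduced a framework for such questions. The planner's belief is a bound $\eta$ on the optimal value of the nominal problem, meaning the problem with the true parameters. Parameters that contradict the bound are removed from the uncertainty set, and a policy is judged by its worst-case performance as a function of $\eta$. Sturt's main theorem concerns the strongest bound that leaves the uncertainty set nonempty. Under a convexity assumption, that bound improves the best guarantee by exactly the gap between the min-max and max-min problems.

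Two difficulties stand between this theorem and its use. First, a human will rarely hold the strongest possible belief. For weaker beliefs in combinatorial problems, \citet[\S5]{sturt} gives conditions under which the improvement is positive, but its size is explored only numerically. Second, acting on a belief requires solving a robust problem whose uncertainty set has one constraint for every feasible solution. The available methods are a mixed-integer program and a cutting plane method \citep[\S6]{sturt}, and the complexity of the problem has not been determined. This matters because budget uncertainty sets owe much of their popularity to the theorem of \citet{bs} that they preserve polynomial-time solvability.

\subsection{Contributions}

This paper addresses both difficulties for budget uncertainty sets.

\paragraph{Theory.}
A belief is valuable because it commits part of the budget. If every route must be slow, then much of the delay has to be placed on routes that we do not take. Let $\gamma(\eta)$ be the least budget needed to raise the optimal cost to $\eta$, let $B$ be the total budget, and let $H$ be the optimal cost when every coefficient is at its upper bound. When the budget is measured in units of cost, the best guarantee is always at least
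\[
\min\{H,\ \eta+B-\gamma(\eta)\}.
\]
We prove that a feasible set attains this bound for all data if and only if a packing problem over its solutions always has an integral optimum (Theorem~\ref{thm:formula} in \S\ref{sec:main}). For such feasible sets, the improvement grows with $\eta$ at a rate determined by the number of solutions in the optimal packing. Moreover, a menu of $n+1$ policies contains an optimal policy for every belief, where $n$ is the number of cost coefficients (Corollary~\ref{cor:shape}).

\paragraph{Algorithms.}
The formula holds for shortest paths and minimum cuts, and an optimal route for any belief is found by a single minimum-cost flow computation (\S\ref{sec:paths}). In the budget set of \citet{bs}, a unit of cost consumes different amounts of budget on different coefficients. The same algorithm then has approximation ratio
\[
q=\frac{\lcm(d_1,\ldots,d_n)}{\min\{d_1,\ldots,d_n\}},
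\]
where the integers $d_j$ are the maximum deviations. A second algorithm has ratio $\max\{2,q\}$ for every totally unimodular problem and every matroid (\S\ref{sec:tu}).

\paragraph{Lower bounds.}
The least common multiple may look like an artifact of rounding. Our main result is that it is not (Corollary~\ref{cor:main} in \S\ref{sec:thresholds}). For \emph{every} fixed set of permitted deviations, it is NP-hard to beat the ratio $q$ for directed shortest paths or the ratio $\max\{2,q\}$ for totally unimodular problems. If the deviations are unrestricted, then it is NP-hard to decide whether a belief is worthless or improves the guarantee by any prescribed constant factor. Table~\ref{tab:summary} summarizes these thresholds.

\begin{table}[ht]
\centering
\caption{Best approximation ratios achievable in polynomial time, assuming $\mathrm{P}\ne\mathrm{NP}$.}\label{tab:summary}
\smallskip
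\begin{tabular}{lcc}
\toprule
Uncertainty set & Directed shortest path & Totally unimodular\\
\midrule
Budget in units of cost & $1$ & $2$\\
Bertsimas--Sim, equal deviations & $1$ & $2$\\
Bertsimas--Sim, deviations in $\D$ & $q=\lcm(\D)/\min\D$ & $\max\{2,q\}$\\
Bertsimas--Sim, arbitrary deviations & no constant & no constant\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Literature}

\paragraph{Human expertise.}
The model and its terminology are due to \citet{sturt}. Our packings are quantitative counterparts of the disjointness and hitting set conditions in \S5.2 of that paper. The totally unimodular problems that we study are the combinatorial problems covered by its mixed-integer formulation.

\paragraph{Budget uncertainty sets.}
Budgets on relative deviations and on absolute deviations are both standard. They are known to differ in complexity for two-stage selection, which is solvable in polynomial time under an absolute budget \citep{chassein} and NP-hard under a relative one \citep{ghw}. \citet{aolaritei} find a similar division for shortest paths when the uncertainty diffuses along the graph. We are not aware of an earlier robust optimization problem whose approximation threshold is determined by the divisibility of its deviations.

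\paragraph{Interdiction and packing.}
Computing $\gamma(\eta)$ is a classical problem. \citet{fh} solved it for shortest paths by parametric minimum-cost flow, \citet{fs} solved it for spanning trees, and \citet{juttner} treats a general class. The duality in \eqref{eq:packing} and the flow network in \S\ref{sec:paths} come from this literature, and the decomposition step in \S\ref{sec:tu} is that of \citet{bt}. Those papers concern the optimal value after the costs have been raised. Our concern is the cost of one solution that is chosen beforehand.

\paragraph{Hardness of approximation.}
Our reductions start from the gap construction of \citet{kz} for min-max shortest paths with explicit scenarios. The difficulty of concentrating a flow on few paths is also familiar from splittable flow problems \citep{baier}. The new steps here are to encode the scenarios using one budget and one belief, and to construct the networks of \S\ref{sec:traps}, which produce the exact threshold.

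\section{Budgeted Uncertainty with Human Expertise}\label{sec:setting}

\subsection{Problem Setting}

We consider nominal problems of the form
\[
\OPT(\bc):=\min_{\bx\in\X}\bc^\intercal\bx,
\]
where $\X\subseteq\{0,1\}^n$ is nonempty. The true cost vector is unknown and belongs to
\begin{equation}\label{eq:U}
\U:=\{\hat\bc+\bdelta:\ \bzero\le\bdelta\le\bd,\ \ba^\intercal\bdelta\le B\}.
\end{equation}
Here $\hat\bc\ge\bzero$ contains the baseline costs, $\bd\ge\bzero$ contains the maximum deviations, and $B\ge0$ is the budget. The positive integer $a_j$ is the \emph{price} of raising coefficient $j$ by one unit, and $q$ denotes an upper bound on the prices. In statements about running time, all data are rational.

\begin{example}\label{ex:bs}
The budget set of \citet{bs}, which is the one used by \citet{sturt}, has the constraint $\sum_j\delta_j/d_j\le\Gamma$. Suppose that the deviations lie in a finite set $\D$ of positive integers, as can be arranged for positive rational deviations by scaling. This set is \eqref{eq:U} with $a_j=\lcm(\D)/d_j$ and $B=\lcm(\D)\,\Gamma$. We may therefore take $q$ to be
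\[
q(\D):=\lcm(\D)/\min\D.
\]
In particular, $q(\D)=1$ if and only if $\D$ has one element.
\end{example}

\begin{example}\label{ex:abs}
If $\ba=\bone$, then the budget is measured in units of cost, and $q=1$ whatever the deviations are. This case also covers type-1 Wasserstein ambiguity sets \citep{mek} with the $\ell_1$ ground metric. Indeed, let $\hat\bc$ be the mean of an empirical distribution on a box with upper corner $\hat\bc+\bd$, and consider the distributions on the box within distance $B$ of it. Every point of $\U$ is the mean of such a distribution, and every such mean is coordinatewise at most a point of $\U$. The two models thus give the same guarantees on expected cost, with or without a lower bound on the optimal value.
\end{example}

\subsection{The Value of a Belief}

The decision maker believes that the optimal cost is at least $\eta$. Following \citet{sturt}, we define the reduced uncertainty set, the nominal curve of a policy $\bx$, and the optimal value of the \emph{reduced robust optimization problem} by
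\begin{equation}\label{eq:V}
\U_\eta:=\{\bc\in\U:\OPT(\bc)\ge\eta\},\qquad
v_\bx(\eta):=\max_{\bc\in\U_\eta}\bc^\intercal\bx,\qquad
V(\eta):=\min_{\bx\in\X}v_\bx(\eta).
\end{equation}
We also write
\[
L:=\OPT(\hat\bc),\qquad \bar\eta:=\max_{\bc\in\U}\OPT(\bc),\qquad H:=\OPT(\hat\bc+\bd),
\]
so that $0\le L\le\bar\eta\le H$. The relevant beliefs are $\eta\in[L,\bar\eta]$. Since $\U_L=\U$, the quantity $V(L)$ is the guarantee of ordinary robust optimization, and the belief $\eta$ is worth $V(L)-V(\eta)$. In this notation, Theorem~1 of \citet{sturt} states that $V(\bar\eta)=\bar\eta$.

An algorithm has \emph{approximation ratio} $\alpha$ if it always returns a policy with $v_\bx(\eta)\le\alpha V(\eta)$. We study two questions.

\begin{question}\label{q1}
What is $V(\eta)$ when $L<\eta<\bar\eta$?
\end{question}
\begin{question}\label{q2}
What is the best approximation ratio that can be achieved in polynomial time?
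\end{question}

\section{The Value of a Belief and the Residual Budget}\label{sec:value}

This section addresses Question~\ref{q1}. We derive bounds that hold for every feasible set in \S\ref{sec:bounds}, and we determine when they meet in \S\ref{sec:main}.

\subsection{Simple Bounds}\label{sec:bounds}

For $\eta\le H$, the budget committed by the belief is
\begin{equation}\label{eq:gamma}
\gamma(\eta):=\min\left\{\ba^\intercal\bdelta:\ \bzero\le\bdelta\le\bd,\ (\hat\bc+\bdelta)^\intercal\bx\ge\eta\ \ \forall\bx\in\X\right\}.
\end{equation}
The \emph{residual budget} $r(\eta):=B-\gamma(\eta)$ is nonnegative exactly when $\eta\le\bar\eta$.

\begin{proposition}\label{prop:lower}
If $\eta\in[L,\bar\eta]$, then $V(\eta)\ge\min\{H,\ \eta+r(\eta)/q\}$.
\end{proposition}
\begin{proof}
Fix $\bx\in\X$ and start from an optimal solution $\bdelta$ of \eqref{eq:gamma}, under which $\bx$ costs at least $\eta$. Raise the coordinates $\delta_j$ with $x_j=1$ until all of them reach their upper bounds or the budget is exhausted. The resulting cost vector lies in $\U_\eta$, because $\OPT$ is nondecreasing. In the first case, $\bx$ costs $(\hat\bc+\bd)^\intercal\bx\ge H$. In the second case, we have spent $r(\eta)$ at prices of at most $q$, so the cost of $\bx$ has risen by at least $r(\eta)/q$.
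\end{proof}

Upper bounds come from the dual of \eqref{eq:gamma}. A \emph{packing} is a vector of nonnegative weights $\by=(y_\bx)_{\bx\in\X}$. Its \emph{size} is $|\by|:=\sum_\bx y_\bx$, its \emph{load} is $\bw:=\sum_\bx y_\bx\bx$, and its \emph{profit} is
\[
\Pi_\eta(\by):=\eta|\by|-\psi(\bw),\qquad\text{where}\qquad
\psi(\bw):=\sum_{j=1}^n\left(\hat c_jw_j+d_j(w_j-a_j)^+\right).
\]
The prices thus act as capacities that can be exceeded at a penalty. Attaching the multiplier $y_\bx$ to the constraint for $\bx$ in \eqref{eq:gamma} and minimizing over $\bzero\le\bdelta\le\bd$ gives $\Pi_\eta(\by)$. Linear programming duality therefore yields
\begin{equation}\label{eq:packing}
\gamma(\eta)=\max_{\by\ge\bzero}\Pi_\eta(\by).
\end{equation}

We will use the following observation for $\eta\ge L$. The \emph{baseline packing}, which puts unit weight on one minimizer of $\hat\bc^\intercal\bx$, has profit $\eta-L$. Every packing $\by$ has profit at most $|\by|(\eta-L)$. Hence the baseline packing is optimal whenever some optimal packing has size less than one.

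\begin{proposition}\label{prop:upper}
If $\eta\in[L,\bar\eta]$ and $\by$ is a packing with $y_\bx>0$, then
\[
v_\bx(\eta)\le\eta+\frac{B-\Pi_\eta(\by)}{y_\bx}.
\]
\end{proposition}
\begin{proof}
Let $\bc=\hat\bc+\bdelta\in\U_\eta$, and let $\bw$ be the load of $\by$. Every solution costs at least $\eta$ under $\bc$, so
\[
y_\bx(\bc^\intercal\bx-\eta)\le\sum_{\bx'\in\X}y_{\bx'}(\bc^\intercal\bx'-\eta)=\hat\bc^\intercal\bw+\bdelta^\intercal\bw-\eta|\by|.
\]
The right side is at most $B-\Pi_\eta(\by)$, because $\bdelta^\intercal\bw=\ba^\intercal\bdelta+\bdelta^\intercal(\bw-\ba)\le B+\sum_jd_j(w_j-a_j)^+$.
\end{proof}

\subsection{An Exact Formula}\label{sec:main}

When $\ba=\bone$, the two propositions meet if some optimal packing gives a solution a full unit of weight. This suggests the following definition.

\begin{definition}
The set $\X$ \emph{packs integrally} if, for $\ba=\bone$, all $\hat\bc,\bd\ge\bzero$, and all $\eta<H$, problem \eqref{eq:packing} has an integral optimal solution.
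\end{definition}

\begin{theorem}\label{thm:formula}
Let $\ba=\bone$. The identity
\begin{equation}\label{eq:formula}
V(\eta)=\min\{H,\ \eta+B-\gamma(\eta)\}
\end{equation}
holds for all $\hat\bc,\bd\ge\bzero$, all $B\ge0$, and all $\eta\in[L,\bar\eta]$ if and only if $\X$ packs integrally.
\end{theorem}

At $\eta=L$, the identity reduces to the usual guarantee $\min\{H,L+B\}$. The effect of a belief is thus to replace the baseline $L$ by $\eta$ and to deduct $\gamma(\eta)$ from the budget.

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Suppose that $\X$ packs integrally. By Proposition~\ref{prop:lower}, we need only bound $V(\eta)$ from above. A minimizer of $(\hat\bc+\bd)^\intercal\bx$ shows that $V(\eta)\le H$, which settles the case $\eta=H$. If $\eta<H$, take an integral optimal packing, replacing it by the baseline packing if it is zero. Some solution has weight at least one, and Proposition~\ref{prop:upper} gives $V(\eta)\le\eta+B-\gamma(\eta)$.

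Conversely, suppose that \eqref{eq:formula} always holds. Fix $\hat\bc$, $\bd$, and $\eta<H$, and write $\gamma=\gamma(\eta)$. We construct an integral optimal packing by induction on the number of positive entries of $\bd$. If $\eta\le L$, which is the case when $\bd=\bzero$, then the zero packing is optimal. Otherwise, choose $0<r<H-\eta$ and set $B=\gamma+r$. By \eqref{eq:formula}, some $\bx\in\X$ satisfies
\begin{equation}\label{eq:x}
\hat\bc^\intercal\bx\le v_\bx(\eta)=\eta+r<H\le(\hat\bc+\bd)^\intercal\bx.
\end{equation}
Form a new instance by setting $\hat c'_j=\hat c_j+d_j$ and $d'_j=0$ whenever $x_j=1$, and leaving the other coordinates unchanged. It has the same value of $H$, and by \eqref{eq:x} it has fewer positive deviations. Let $\gamma'$ be the value of \eqref{eq:gamma} in the new instance. We claim that
\begin{equation}\label{eq:claim}
\hat\bc^\intercal\bx-\gamma'\le\eta-\gamma.
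\end{equation}

To prove the claim, let $\bc^0$ and $\bc^1$ be the cost vectors given by optimal solutions of \eqref{eq:gamma} in the original and new instances. Both lie between $\hat\bc$ and $\hat\bc+\bd$ and have optimal value at least $\eta$. The vector $\bc^0$ satisfies $\bone^\intercal(\bc^0-\hat\bc)=\gamma<B$. Under $\bc^1$, the cost of $\bx$ exceeds $v_\bx(\eta)$ by \eqref{eq:x}, so $\bc^1\notin\U_\eta$ and hence $\bone^\intercal(\bc^1-\hat\bc)>B$. Some point $\bc$ strictly between $\bc^0$ and $\bc^1$ therefore satisfies $\bone^\intercal(\bc-\hat\bc)=B$, and it belongs to $\U_\eta$ because $\OPT$ is concave. Now the affine function $g(\mathbf{z}):=\mathbf{z}^\intercal\bx-\bone^\intercal(\mathbf{z}-\hat\bc)$ satisfies
\[
g(\bc^0)\ge\eta-\gamma\qquad\text{and}\qquad g(\bc^1)=\hat\bc^\intercal\bx-\gamma'.
\]
If \eqref{eq:claim} failed, then $\bc^\intercal\bx=g(\bc)+B>\eta-\gamma+B=v_\bx(\eta)$, a contradiction.

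By induction, the new instance has an integral packing of profit $\gamma'$, say with load $\bw'$. If $\psi'$ is the function $\psi$ of the new instance, then $\psi(\bw'+\bx)=\hat\bc^\intercal\bx+\psi'(\bw')$. Adding a unit of weight on $\bx$ thus gives an integral packing whose profit in the original instance is $\eta-\hat\bc^\intercal\bx+\gamma'$. This is at least $\gamma$ by \eqref{eq:claim}, so the packing is optimal.
\end{proof}

The formula also describes the shape of $V$ and the size of the menu that a decision maker needs.

\begin{corollary}\label{cor:shape}
Let $\ba=\bone$ and suppose that $\X$ packs integrally. Then $\gamma$ has at most $n$ linear pieces on $[L,H]$, and its slope $k(\eta)$ inside each piece is the size of an integral optimal packing. Some set of at most $n+1$ policies contains an optimal policy for every $\eta\in[L,\bar\eta]$. If $L+B\le H$, then
\[
V(L)-V(\eta)=\int_L^\eta\bigl(k(u)-1\bigr)\,du.
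\]
\end{corollary}
\begin{proof}
As the value of a linear program, $\gamma$ is convex, continuous, and piecewise linear. Let $\by$ be an integral optimal packing at a point $\eta$ inside a piece. The affine function $u\mapsto\Pi_u(\by)$ lies below $\gamma$ and meets it at $\eta$. Hence $\by$ is optimal on the whole piece, and $k(\eta)=|\by|$. We have $|\by|\ge1$ because $\gamma(\eta)>0$. Every solution in the packing contains a coordinate of load one, since otherwise deleting one copy of it would raise the profit by at least $H-\eta>0$. Thus $|\by|\le n$, and there are at most $n$ pieces.

For the menu, take one solution from the packing of each piece, together with a minimizer of $(\hat\bc+\bd)^\intercal\bx$. Proposition~\ref{prop:upper} shows that this menu attains \eqref{eq:formula}. Finally, $k\ge1$ implies $\eta+B-\gamma(\eta)\le L+B$. If $L+B\le H$, then \eqref{eq:formula} gives $V(L)-V(\eta)=\gamma(\eta)-(\eta-L)$, which equals the integral.
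\end{proof}

\begin{example}
Suppose that the carrier of \S\ref{sec:intro} has three parallel arcs, with $\hat\bc=(10,12,16)$, $\bd=(30,30,30)$, $\ba=\bone$, and $B=30$. Robust optimization guarantees $40$ hours. The belief $\eta=20$ commits $\gamma(20)=10+8+4=22$ hours of delay, and the guarantee falls to $20+30-22=28$ hours.
\end{example}

\begin{example}
The formula can fail. Let $\X$ consist of the three vectors in $\{0,1\}^3$ with two ones, and let $\hat\bc=\bzero$, $\bd=\ba=\bone$, $B=2$, and $\eta=1$. Then $\gamma(1)=3/2$, and the right side of \eqref{eq:formula} is $3/2$. However, $\bc=\bx$ belongs to $\U_1$ for each $\bx\in\X$, so $V(1)=2$.
\end{example}

\section{Algorithms}\label{sec:alg}

We now allow arbitrary integer prices. Both algorithms find a solution that has a full unit of weight in an optimal or nearly optimal packing. They return this solution if its bound from Proposition~\ref{prop:upper} is below $H$, and a minimizer of $(\hat\bc+\bd)^\intercal\bx$ otherwise. We use two standard facts; see \citet{edmonds} and \citet{schrijver}.
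\begin{itemize}
\item[(F1)] If a linear program has a totally unimodular constraint matrix, an integral right-hand side, and a finite optimal value, then an integral optimal solution exists and can be found in polynomial time.
\item[(F2)] Integral base polytopes include those of matroids. They are closed under nonnegative integer scaling, negation, integer translation, and nonempty intersection with an integer box. A nonempty intersection of two of them has integral vertices, and an optimal vertex for a linear objective can be found in oracle-polynomial time.
\end{itemize}

\subsection{Shortest Paths and Minimum Cuts}\label{sec:paths}

\begin{theorem}\label{thm:paths}
Let $\X$ be the set of $s$--$t$ paths, or the set of $s$--$t$ cuts, of a directed or undirected graph. Then $\X$ packs integrally. Moreover, for any prices and any $\eta\in[L,\bar\eta]$, one can find in polynomial time a policy with
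\[
v_\bx(\eta)\le\min\{H,\ \eta+r(\eta)\}\le q\,V(\eta).
\]
\end{theorem}
\begin{proof}
We show that an integral optimal packing can be found in polynomial time for all integer prices and all $\eta\le H$. This suffices: after replacing a zero packing by the baseline packing, the first inequality follows from Proposition~\ref{prop:upper}, and the second follows from Proposition~\ref{prop:lower}. In both cases below, an undirected edge is represented by two opposite arcs with the same data.

\emph{Paths.} Replace arc $j$ by two parallel copies. One has capacity $a_j$ and cost $\hat c_j$, and the other has infinite capacity and cost $\hat c_j+d_j$. Add an uncapacitated arc from $t$ to $s$ of cost $-\eta$. Each packing $\by$ gives a circulation of cost at most $-\Pi_\eta(\by)$, obtained by filling the cheaper copies first. Conversely, take a circulation, cancel opposite flows on undirected edges, decompose the remaining $s$--$t$ flow into paths and cycles, and discard the cycles. Since $\psi$ is nondecreasing, the paths form a packing whose profit is at least the negative of the cost of the circulation. These steps preserve integrality, so (F1) applies.

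\emph{Cuts.} Consider the linear program
\[
\begin{aligned}
\text{maximize}\quad&\eta\pi_t-\textstyle\sum_j\bigl(\hat c_jg_j+(\hat c_j+d_j)h_j\bigr)\\
\text{subject to}\quad&\pi_v-\pi_u\le g_j+h_j,\quad 0\le g_j\le a_j,\quad h_j\ge0&&\text{for all arcs }j=(u,v),\\
&0=\pi_s\le\pi_v\le\pi_t&&\text{for all nodes }v.
\end{aligned}
\]
Its matrix is a transposed incidence matrix with signed unit rows and columns appended, so it is totally unimodular. Given a packing, let $\pi_v$ be the total weight of the cuts that have $v$ on the sink side. Then $(\pi_v-\pi_u)^+$ is at most the load of $(u,v)$, so $\pi$ extends to a feasible solution whose value is at least the profit. Conversely, an integral feasible solution defines the cuts with source sides $\{v:\pi_v\le i\}$ for $i=0,\ldots,\pi_t-1$. They place load $(\pi_v-\pi_u)^+$ on $(u,v)$, and so they form an integral packing whose profit is at least the value of the solution. Again (F1) applies.
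\end{proof}

In particular, the reduced robust shortest path and minimum cut problems are solved exactly in the setting of Example~\ref{ex:abs}, and in the setting of Example~\ref{ex:bs} with equal deviations.

\subsection{Totally Unimodular Problems and Matroids}\label{sec:tu}

We call $\X$ \emph{totally unimodular} if $\X=\{\bx\in\mathbb{Z}^n:\bA\bx\le\bb\}$, where $\bA$ is totally unimodular, $\bb$ is integral, and the system includes $\bzero\le\bx\le\bone$. Examples are assignment problems and zero-one network flow problems. An optimal packing may now have a fractional size, and rounding it down has a cost.

\begin{theorem}\label{thm:tu}
Let $\X$ be totally unimodular, or the set of bases of a matroid given by an independence oracle. For any prices and any $\eta\in[L,\bar\eta]$, one can find in polynomial time a policy with
\[
v_\bx(\eta)\le\min\{H,\ \eta+r(\eta)+(\eta-L)\}\le\max\{2,q\}\,V(\eta).
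\]
\end{theorem}
\begin{proof}
Let $P=\conv(\X)$. The loads of the packings of size $\sigma$ are exactly the points of $\sigma P$. We may therefore find the size $\sigma^*$ and load $\bw^*$ of an optimal packing by maximizing $\eta\sigma-\psi(\bw)$ subject to $\sigma\ge0$ and $\bw\in\sigma P$. This is a linear program with polynomial-time separation. If $\sigma^*<1$, then the baseline packing is optimal and we use it.

Otherwise, let $k=\lfloor\sigma^*\rfloor$ and $\bw^0=(k/\sigma^*)\bw^*\in kP$. Scaling down does not increase the penalty terms of $\psi$, and $\hat\bc^\intercal\bw^*\ge\sigma^*L$. Hence
\[
\eta k-\psi(\bw^0)\ge\gamma(\eta)-(\sigma^*-k)(\eta-L)\ge\gamma(\eta)-(\eta-L).
\]
Because the prices are integers, $\psi$ is affine on the box $\lfloor\bw^0\rfloor\le\bw\le\lceil\bw^0\rceil$. By (F1) or (F2), we can find an integral $\bw\in kP$ in this box with $\psi(\bw)\le\psi(\bw^0)$.

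The polytope $P\cap(\bw-(k-1)P)$ is nonempty, since it contains $\bw/k$. In the totally unimodular case it is described by $\bA\bw-(k-1)\bb\le\bA\bx\le\bb$. By (F1) or (F2), we can find an integral point $\bx$ in it. Then $\bx\in\X$, and $\bw-\bx$ is the load of a packing of size $k-1$. Thus $\bx$ has weight at least one in a packing of profit at least $\gamma(\eta)-(\eta-L)$. Proposition~\ref{prop:upper} gives the first inequality. The second follows from Proposition~\ref{prop:lower} and $L\ge0$.
\end{proof}

\section{Matching Lower Bounds}\label{sec:hard}

\subsection{Main Result}\label{sec:thresholds}

For the problems of \S\ref{sec:alg} and the budget set of Example~\ref{ex:bs}, both extreme beliefs are easy to handle. The case $\eta=L$ is the theorem of \citet{bs}. At the other extreme, either $\bar\eta=H$ or $r(\bar\eta)=0$, and in the latter case Proposition~\ref{prop:upper} shows that any solution with positive weight in an optimal packing is optimal. The next two theorems show that, between these extremes, our algorithms cannot be improved. Parallel arcs are permitted throughout.

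\begin{theorem}\label{thm:hardq}
Let $\D$ be a finite set of positive integers, and let $1<\alpha<q(\D)$. Consider shortest path problems on directed acyclic graphs with the budget set of Example~\ref{ex:bs}, deviations in $\D$, and integer $\Gamma$. It is NP-hard to distinguish instances with $V(\eta)=V(L)$ from instances with $V(\eta)<V(L)/\alpha$.
\end{theorem}

\begin{theorem}\label{thm:hard2}
Let $\epsilon>0$. Consider zero-one network flow problems with $\hat\bc=\bzero$, $\bd=\ba=\bone$, and integer $B$. It is NP-hard to distinguish instances with $V(1)\ge2$ from instances with $V(1)\le1+\epsilon$.
\end{theorem}

In these problems, $v_\bx(\eta)$ can be evaluated in polynomial time, because it is a linear program whose separation problem is the nominal problem. An algorithm whose ratio is smaller than the gap would therefore distinguish the two cases. Since paths in an acyclic graph form a totally unimodular set, Theorems~\ref{thm:paths}--\ref{thm:hard2} answer Question~\ref{q2}.

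\begin{corollary}\label{cor:main}
Suppose that $\mathrm{P}\ne\mathrm{NP}$, and fix a nonempty finite set $\D$ of positive integers. For the budget set of Example~\ref{ex:bs} with deviations in $\D$, the best constant approximation ratio achievable in polynomial time is exactly $q(\D)$ for directed shortest paths and exactly $\max\{2,q(\D)\}$ for totally unimodular problems. If the deviations are unrestricted, then neither class admits a constant ratio.
\end{corollary}

We prove Theorem~\ref{thm:hardq} in the rest of this section. The proof of Theorem~\ref{thm:hard2} is in Appendix~\ref{app:omitted}.

\subsection{Why the Least Common Multiple Appears}\label{sec:traps}

Let $\mathcal{A}=\{\lcm(\D)/d:d\in\D\}$ be the set of prices. Its largest element is $q=q(\D)$, and its greatest common divisor is one. If $\mathcal{A}=\{100,101\}$, one might expect that each additional unit of delay on a path consumes about $100$ units of residual budget. We now construct networks in which it consumes only one unit, whichever path is chosen. The reason is that delay already required by the belief can be moved from one place to another, and only the difference in price has to be paid.

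A \emph{network} is a directed acyclic graph with a source, a sink, and arc prices in $\mathcal{A}$. A \emph{path} runs from the source to the sink. A \emph{barrier} is a set of arcs that meets every path, and its price is the sum of the prices of its arcs. A flow is \emph{feasible} if the flow on each arc is at most the price of that arc.

\begin{definition}
A network is an \emph{$(m,F)$-trap} if it has a feasible flow of value $F$, it has a barrier of price $F$, and every path shares at least $m$ arcs with some barrier of price at most $F+m-1$.
\end{definition}

\begin{lemma}\label{lem:trap}
For every $m\in\{1,2,4,8,\ldots\}$, there is an integer $F_m\ge m$ such that an $(m,F)$-trap exists for every integer $F\ge F_m$. For fixed $\mathcal{A}$ and $m$, it can be constructed in time polynomial in $F$.
\end{lemma}
\begin{proof}
Since the prices have greatest common divisor one, every sufficiently large integer $F$ is a sum of elements of $\mathcal{A}$, with repetition allowed. Parallel arcs with these prices form a $(1,F)$-trap. Now suppose that the lemma holds for $m$, and write $N=F_m$. We construct a $(2m,F)$-trap for every $F\ge F_{2m}:=2N^2$.

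\emph{A schedule of transfers.} There are $N$ \emph{old lanes} and $N$ \emph{new lanes}, each of which carries an integer amount. Initially, the new lanes carry nothing and each old lane carries $2N$, except that the first old lane carries an additional $F-2N^2$. A \emph{transfer} moves one unit from an old lane to a new lane. We perform the following rounds in order.
\begin{enumerate}
\item For each new lane, there is one round in which every old lane makes a transfer to it.
\item There are $F-2N^2$ rounds, each consisting of one transfer from the first old lane to the first new lane. After these rounds, every old lane carries $N$.
\item For each old lane, there is one round in which it makes a transfer to every new lane.
\end{enumerate}
Let $T$ be the number of rounds, and let $\lambda_k(u)$ be the amount on lane $u$ after $k$ rounds. For each $k$, the amounts sum to $F$, and each is either zero or at least $N$. After round $T$, the old lanes are empty. Viewed as edges between lanes, the transfers of any one round form a star.

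\emph{The network.} Create a node $(u,k)$ for each lane $u$ and each $k=1,\ldots,T$. For every $u$, let $(u,0)$ denote the source and $(u,T+1)$ the sink. Whenever $0\le k\le T$ and $\lambda_k(u)>0$, insert an $(m,\lambda_k(u))$-trap from $(u,k)$ to $(u,k+1)$, which we call a \emph{block}. For each transfer from $u$ to $u'$ in round $k$, add an arc of any price from $(u,k)$ to $(u',k)$.

The result is acyclic and has $O(NF)$ blocks and transfer arcs, so its size is polynomial in $F$ by induction. Sending $\lambda_k(u)$ through each block and one unit along each transfer arc gives a feasible flow of value $F$. Taking a barrier of price $\lambda_0(u)$ in each block at the source gives a barrier of price $F$.

\emph{A barrier for a given path.} Every path starts on an old lane and ends on a new lane. It therefore uses a transfer arc, say from $(o,k)$ to $(o',k)$. No transfer arc enters an old lane or leaves a new one, so the path traverses the block entering $(o,k)$ and the block leaving $(o',k)$.

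Delete the edge $\{o,o'\}$ from the star of round $k$, and let $K$ be the set of lanes in the component of $o'$. Then $o\notin K$, and the deleted transfer is the only one in round $k$ with exactly one end in $K$. Let $S$ consist of the source, the nodes $(u,k')$ with $k'<k$, and the nodes $(u,k)$ with $u\in K$. No transfer arc leaves $S$. The blocks that leave $S$ are those entering $(u,k)$ for $u\notin K$ and those leaving $(u,k)$ for $u\in K$. Their amounts sum to
\[
\sum_{u\notin K}\lambda_{k-1}(u)+\sum_{u\in K}\lambda_k(u)=F+1.
\]
They include the two blocks identified above. In each of those two, choose a barrier that shares at least $m$ arcs with the path and whose price exceeds the amount of the block by at most $m-1$. In every other block leaving $S$, choose a barrier whose price equals the amount. The union is a barrier of the whole network. It shares at least $2m$ arcs with the path, and its price is at most $F+1+2(m-1)=F+2m-1$.
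\end{proof}

\subsection{Proof of Theorem~\ref{thm:hardq}}\label{sec:reduction}

We reduce from the following problem. The lemma restates the construction in \citet[Theorem~1]{kz}, and we include a proof in Appendix~\ref{app:omitted}.

\begin{lemma}\label{lem:kz}
Fix an integer $m\ge2$. Let $G$ be a directed acyclic graph with colored arcs and terminals $s_G,t_G$, in which an $s_G$--$t_G$ path exists and every such path has at least $m$ arcs. It is NP-hard to distinguish the following cases.
\begin{itemize}
\item[] \textsc{Yes}: some $s_G$--$t_G$ path uses each color at most once.
\item[] \textsc{No}: every $s_G$--$t_G$ path uses some color at least $m$ times.
\end{itemize}
\end{lemma}

Let $E_1,E_2,\ldots$ be the nonempty color classes of $G$. Define a graph $G'$ by subdividing each arc $e=(u,v)$ into $(u,p_e)$ and $(p_e,v)$, and adding an \emph{entry arc} $(s,s_G)$ and an \emph{exit arc} $(t_G,t)$. We call $(p_e,v)$ a \emph{marked arc} and give it the color of $e$.

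\paragraph{Construction.}
Fix a power of two $m\ge2$ with $2+m/q<m/\alpha$, which is possible because $\alpha<q$. Given $G$ as in Lemma~\ref{lem:kz}, set
\[
F=qF_m+q\sum_i(|E_i|-1),\qquad R=q\left\lceil\frac{m-1}{q}\right\rceil,\qquad B=F+q+R.
\]
Add the following to $G'$:
\begin{enumerate}
\item an $(m,F)$-trap from $s$ to a new node $z_0$, and an $(m,F)$-trap from a new node $z_1$ to $t$;
\item $F_m$ parallel \emph{bypass arcs} $(z_0,z_1)$;
\item for each color $i$, a node $g_i$ and $|E_i|-1$ parallel \emph{feeder arcs} $(z_0,g_i)$;
\item for each color $i$ and each $e=(u,v)\in E_i$, an arc $(g_i,p_e)$ and an arc $(v,z_1)$;
\item a \emph{direct arc} $(s,t)$.
\end{enumerate}
The graph is acyclic and has polynomial size. All arcs outside the traps have price $q$. The direct arc has baseline cost $m-1$ and all other arcs have baseline cost zero, so $L=0$. Finally, set $d_j=q/a_j\ge1$ and $\eta=1$.

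The budget constraint reads $\sum_j\delta_j/d_j\le B/q$, and $B/q$ is an integer. Multiplying all costs, deviations, and $\eta$ by $\min\D$ therefore gives an instance of Example~\ref{ex:bs} with deviations in $\D$. We work with the unscaled instance.

We first check that $V(L)=m$. The direct arc has worst-case cost $m$. Every other path either traverses a trap or lies in $G'$, so it has at least $m$ arcs. Since $B\ge qF_m\ge qm$, the budget suffices to raise $m$ of these arcs by one unit each.

Next, let $C$ be a set of arcs of price at most $B$ that meets every path other than the direct arc. Raising each arc of $C$ by one unit gives a cost vector in $\U_1$, and we call such a set \emph{admissible}. For example, let $C_0$ consist of the entry arc and a barrier of price $F$ in the first trap. It has price $F+q$ and is admissible, so $\U_1\ne\emptyset$.

\paragraph{The \textsc{Yes} case.}
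Let $\bx$ be the path in $G'$ that corresponds to a path of $G$ with no repeated color, and send $q$ units along it. Also send a feasible flow of value $F$ through each trap, and connect $z_0$ to $z_1$ as follows. Each bypass arc carries $q$ units. For each color $i$, choose $|E_i|-1$ arcs $e=(u,v)\in E_i$ that the path does not use. For each of them, send $q$ units along $z_0,g_i,p_e,v,z_1$, using distinct feeder arcs and the arc $(v,z_1)$ created for $e$.

No arc carries more than its price. A path decomposition thus gives a packing with $y_\bx=q$ and profit $F+q$. By Proposition~\ref{prop:upper},
\[
V(1)\le1+\frac{R}{q}\le2+\frac{m}{q}<\frac{V(L)}{\alpha}.
\]

\paragraph{The \textsc{No} case.}
We show that every path $\bx$ satisfies $v_\bx(1)\ge m$, which gives $V(1)=V(L)$. Note that $R\ge q$ and $R\ge m-1$. There are three cases.
\begin{itemize}
\item Suppose that $\bx$ is the direct arc. Adding this arc to $C_0$ gives an admissible set of price $F+2q$, under which $\bx$ costs $m$.
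\item Suppose that $\bx$ traverses a trap. That trap has a barrier of price at most $F+m-1$ that shares at least $m$ arcs with $\bx$. Add the entry arc if it is the first trap, and the exit arc if it is the second. The resulting set has price at most $F+m-1+q\le B$ and is admissible.
\item Suppose that $\bx$ lies in $G'$. Then it contains at least $m$ marked arcs of some color $i$. Let $C$ consist of the entry arc, the bypass arcs, the feeder arcs of all colors other than $i$, and the marked arcs of color $i$. A path that uses a feeder arc of color $i$ must continue through a marked arc of color $i$. Hence $C$ meets every path other than the direct arc. Its price is $F+2q\le B$, so it is admissible.
\end{itemize}
This completes the proof of Theorem~\ref{thm:hardq}.\qed

The hardness of approximation does not require a large value of $\Gamma$. If we omit the direct arc and set $d_j=B/a_j$, then $\Gamma=1$, and the same argument separates $V(1)\le2+m/q$ from $V(1)\ge m$.

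\section{Conclusion and Open Questions}

Under budgeted uncertainty, a belief about the optimal value commits part of the budget, and a policy benefits from that commitment when it carries enough weight in a packing of good solutions. When the budget is measured in units of cost, this gives the exact value of every belief for shortest paths and minimum cuts. Under the budget set of Bertsimas and Sim, a single belief can destroy polynomial-time solvability, and the loss is governed exactly by the least common multiple of the deviations. A modeler who intends to use human expertise therefore has a reason to prefer the first kind of budget, even though both are tractable in the absence of beliefs.

Several questions remain. Our lower bounds concern directed paths and network flows, and we do not know whether the ratios in \S\ref{sec:alg} are optimal for cuts, undirected paths, or matroids. For unrestricted deviations, the best ratio as a function of $n$ is open. The residual budget in our hard instances is a small fraction of the total, and better ratios may be possible when that fraction is bounded away from zero. Finally, it would be interesting to find a counterpart of the residual budget for the assortment problems studied by \citet{sturt}.

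\appendix

\section{Omitted Proofs from \S\ref{sec:hard}}\label{app:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:kz}]
Take a 3-SAT formula with at least two clauses. Represent each clause by three parallel arcs, one for each literal, and join the clauses in series to obtain a graph $G_1$. Let $\mathcal{E}_1$ be the collection of pairs of arcs with complementary literals. The formula is satisfiable if and only if some path through $G_1$ contains no pair from $\mathcal{E}_1$.

To obtain $G_{i+1}$, replace each arc $e$ of $G_1$ by a copy of $G_i$, and write $E^e$ for the copy of a set $E\in\mathcal{E}_i$ that lies in it. Let $\mathcal{E}_{i+1}$ consist of the sets $E^e\cup\tilde E^f$ with $\{e,f\}\in\mathcal{E}_1$ and $E,\tilde E\in\mathcal{E}_i$.

If the formula is satisfiable, then by induction some path through $G_i$ meets every set of $\mathcal{E}_i$ at most once: follow such a path in $G_1$, and such a path in each copy that it visits. If the formula is unsatisfiable, then by induction every path through $G_i$ meets some set of $\mathcal{E}_i$ at least $2^i$ times, because it visits both copies for some pair $\{e,f\}\in\mathcal{E}_1$. In both cases, every path has at least $2^i$ arcs.

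Fix $i$ with $2^i\ge m$, so that $G_i$ and $\mathcal{E}_i$ have polynomial size. Replace each arc by a sequence of arcs, one for each set of $\mathcal{E}_i$ that contains it, and color these arcs by the sets. An arc that lies in no set is kept and receives a color of its own. The resulting graph has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard2}]
Fix an integer $\ell\ge\max\{2,1/\epsilon\}$, and take $G$ from Lemma~\ref{lem:kz} with $m=\ell+1$. Define $G'$ as in \S\ref{sec:reduction}, and set $B=1+\sum_i|E_i|\ge3$.

\emph{Construction.} A \emph{link} from $u$ to $v$ consists of two new nodes $b$ and $b'$, an arc $(u,b)$, a \emph{bundle} of $B$ parallel arcs $(b,b')$, and an arc $(b',v)$. The node $b$ has unit supply and the node $b'$ has unit demand. Give $s$ unit supply and $t$ unit demand, and add the following to $G'$:
\begin{enumerate}
\item for each color $i$, a node $g_i$, a set of $|E_i|$ parallel feeder arcs $(s,g_i)$, and $\ell$ parallel links from $g_i$ to $t$;
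\item for each color $i$ and each $e=(u,v)\in E_i$, a set of $\ell$ parallel links from $g_i$ to $p_e$ and a set of $\ell$ parallel links from $v$ to $t$.
\end{enumerate}
Let $\X$ be the set of zero-one flows that meet the supplies and demands. In any such flow, the first and last arcs of a link carry the same amount $f\in\{0,1\}$, and its bundle carries $1+f$. The graph obtained by regarding each link as one arc is acyclic. A solution therefore consists of an $s$--$t$ path in that graph, called its \emph{route}, together with two arcs from the bundle of each link on the route and one arc from every other bundle. In particular, the indicator vector of any bundle belongs to $\U_1$.

\emph{The} \textsc{Yes} \emph{case.} Let $\bx$ be the solution whose route lies in $G'$ and follows a path of $G$ with no repeated color, and which uses the first arc of every bundle. Give it weight one.

We construct the rest of the packing from a flow of routes. For each color $i$, send one unit along $s,g_i,t$. Also choose $|E_i|-1$ arcs $e=(u,v)\in E_i$ that the path does not use, and for each of them send one unit along $s,g_i,p_e,v,t$. Use distinct feeder arcs, and divide each unit equally among parallel links. This flow has value $B-1$, and we scale it down to value $B-1-1/\ell$. Decompose it into routes. Spread the weight of each route uniformly over the solutions that have this route and avoid the first arc of every bundle.

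Each link is traversed by routes of total weight at most $1/\ell$. Each of the last $B-1$ arcs of a bundle therefore has load at most
\[
\frac{(B-1-1/\ell)+1/\ell}{B-1}=1.
\]
All other arcs also have load at most one. The packing thus has profit $B-1/\ell$, and Proposition~\ref{prop:upper} gives $V(1)\le1+1/\ell\le1+\epsilon$.

\emph{The} \textsc{No} \emph{case.} Let $\bx\in\X$. If its route uses a link, then $\bx$ costs $2$ under the indicator vector of the bundle of that link. Otherwise, its route lies in $G'$ and contains at least $\ell+1$ marked arcs of some color $i$.

Let $C$ consist of the entry arc, the feeder arcs of all colors other than $i$, the marked arcs of color $i$, and the bundles of the $\ell$ links from $g_i$ to $t$. Then $|C|=(\ell+1)B$. Every solution uses one arc from each of these $\ell$ bundles. It also uses at least one further arc of $C$, because its route contains the entry arc, a feeder arc of another color, a marked arc of color $i$, or one of these $\ell$ links. Hence the vector that equals $1/(\ell+1)$ on $C$ and zero elsewhere belongs to $\U_1$. The solution $\bx$ uses at least $1+(\ell+1)+\ell=2(\ell+1)$ arcs of $C$, so $v_\bx(1)\ge2$.
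\end{proof}

\end{document}
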